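# How Tightly Does Bayes Error Limit Probabilistic Robust Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction is probabilistically robust if it is correct and a random perturbation changes it with probability at most $\kappa$. Zhang and Sun bounded the best probabilistic robust accuracy by the best deterministic robust accuracy in a smaller vicinity. Every bound of this form can equal 100% when the true optimum is close to zero. We strengthen their theorem with a second term $B_\kappa$, the Bayes error of a reweighted noisy distribution minus a charge for the reweighting, and we prove a converse. For every distribution, dimension, number of classes and vicinity density, the irreducible error lies between $B_\kappa$ and $3B_{\kappa/2}$. On a data set, the bound can be estimated by a linear program of polynomial size. On binary data sets, the irreducible error at any tolerance $\kappa'>\kappa$ is at most $\frac{(1-\kappa)\kappa'}{\kappa'-\kappa}B_\kappa$. This factor is sharp, and achieving a smaller factor by any method is Unique-Games-hard. For $L^\infty$-vicinities, the same holds asymptotically as the tolerances tend to zero.

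## 1 Introduction

Small changes to an input can alter the prediction of a neural network. Excluding every such change within a vicinity costs considerable accuracy. Probabilistic robustness [3] asks for less: a fraction $\kappa$ of the vicinity may be misclassified.

Part of the remaining error comes from the data, and no training method can remove it. Zhang and Sun [1] studied this part through the Bayes error. Their main theorem bounds probabilistic robust accuracy by deterministic robust accuracy in a smaller vicinity. For an $L^\infty$-vicinity of radius $\epsilon$ in $\mathbb R^n$, the smaller radius is $\epsilon(1-(2\kappa)^{1/n})$, which is of order $\epsilon/n$. We know of no stronger general bound. However, a gap between this bound and a trained model may come from the model or from the bound. Is there a bound that is close to the truth on every distribution? If so, can it be computed, and how close can it be?

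This work answers the three questions. We first obtain a new bound by reweighting the perturbed data and taking its ordinary Bayes error. Then, we identify the best reweighting bound with the value of a convex program, and round a solution of that program to a classifier. The classifier's error is within a constant factor of the bound, at a slightly larger tolerance. After that, we give a polynomial-time algorithm for data sets and show that, for two classes, its trade-off between error and tolerance is optimal. Finally, we give distributions on which our bound is nearly exact while every bound through deterministic robustness is vacuous.

## 2 Preliminary and Problem Definition

This section fixes notation, recalls the existing bound and states the problem.

### 2.1 Robustness in Classification

Let $D$ be a Borel distribution on $\mathbb R^n\times\{0,\dots,K-1\}$, and let the vicinity function $v$ be a probability density on $\mathbb R^n$. In [1], $v$ is even and quasiconcave; our bounds need neither property. The $L^\infty$-vicinity is the uniform density on $[-\epsilon,\epsilon]^n$. A *data set* is a finitely supported $D$.

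Given $(x,y)\sim D$, the perturbed input $t$ has density $v(\cdot-x)$. We write $P_t,\mathrm E_t$ for probability and expectation given $(x,y)$, and $D*v$ for the law of $(t,y)$. All classifiers are Borel. An example $(x,y)$ is *$\kappa$-robust* under $h$ if
$$h(x)=y\quad\text{and}\quad P_t(h(t)\ne y)\le\kappa .$$
The probability of this event is the probabilistic robust accuracy $\Upsilon^+_{\rm prob}(D,h,\kappa)$. For an open set $\mathbb V\ni0$, the deterministic robust accuracy $\Upsilon^+_{\rm rob}(D,h,\mathbb V)$ is the probability that $h=y$ throughout $x+\mathbb V$. The irreducible errors are
$$\mathcal E_\kappa=1-\sup_h\Upsilon^+_{\rm prob}(D,h,\kappa),\qquad \mathcal E_{\rm rob}(\mathbb V)=1-\sup_h\Upsilon^+_{\rm rob}(D,h,\mathbb V).$$
Throughout, $0<\kappa<\kappa'<1/2$.

A *soft classifier* is a Borel map $q$ from $\mathbb R^n$ to the probability vectors on the labels. When $y$ is understood, its loss is $\ell(t)=1-q_y(t)$. We write $a_+=\max\{a,0\}$ and $\operatorname{clip}(a)=\min\{a_+,1\}$.

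### 2.2 An Upper Bound from Deterministic Robustness

**The Bayes error.** A finite measure $Q$ on labelled inputs has Bayes error
$$\beta(Q)=\min_h Q(h(x)\neq y)=\min_q\int(1-q_y(x))\,dQ. \tag{1}$$
Both minima are attained by predicting a label of largest posterior.

**The existing bound.** The main theorem of [1] is
$$\mathcal E_\kappa\ \ge\ \mathcal E_{\rm rob}(\mathbb V^{\downarrow\kappa}). \tag{2}$$
To describe $\mathbb V^{\downarrow\kappa}$, let $O(s)=\int\min\{v(t),v(t-s)\}\,dt$ be the overlap of two vicinities. In general, $\mathbb V^{\downarrow\kappa}$ is a ball on which $1-O(s)<1/2-\kappa$. For the $L^\infty$-vicinity, it is the cube of radius $\epsilon(1-(2\kappa)^{1/n})$. We take these sets to be open.

### 2.3 Problem Definition

For $F\ge1$, call a number $b$ a *$(\kappa,\kappa',F)$-estimate* if
$$b\le\mathcal E_\kappa\qquad\text{and}\qquad\mathcal E_{\kappa'}\le Fb .$$
The first inequality makes $1-b$ an upper bound on probabilistic robust accuracy. The second says that the bound can nearly be achieved. We seek such estimates with $F$ independent of $D,n,K$ and $v$, and we seek the smallest $F$ attainable in polynomial time. Theorem 3.9 shows why two tolerances are needed.

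## 3 Method

We first derive the upper bound on accuracy and prove its converse. We then turn to computation and optimality.

### 3.1 Error Modelling by Reweighting

We begin with a direct proof of (2), which also allows larger vicinities. Unlike the argument in [1], it does not assert that an optimal classifier equals its own majority vote. Call an open set $\mathbb V\ni0$ *admissible* if $O(s-s')>2\kappa$ for all $s,s'\in\mathbb V$.

**Lemma 3.1.** *If $\mathbb V$ is admissible, then $\mathcal E_\kappa\ge\mathcal E_{\rm rob}(\mathbb V)$. The set $\mathbb V^{\downarrow\kappa}$ is admissible. For the $L^\infty$-vicinity, so is*
$$\mathbb V_\kappa=\Big\{s:\prod_i(1-|s_i|/\epsilon)_+>2\kappa\Big\}\supseteq\mathbb V^{\downarrow\kappa}.$$

*Proof.* Fix $h$, and let $G_y$ contain the inputs $x$ for which $(x,y)$ is $\kappa$-robust. Take $x\in G_y$ and $x'\in G_{y'}$ with $y\ne y'$. Every prediction $h(t)$ differs from $y$ or from $y'$, so $O(x-x')\le2\kappa$. Hence the open sets $G_y+\mathbb V$ are disjoint. Predicting $y$ on $G_y+\mathbb V$ makes all these examples deterministically robust.

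The ball of Section 2.2 is admissible by the triangle inequality, since $1-O(s)$ is the total variation distance between two translates of $v$. For the $L^\infty$-vicinity, $\mathbb V_\kappa=\{s:O(2s)>2\kappa\}$. This set is symmetric, and it is convex because the product is log-concave. It therefore contains $(s-s')/2$ whenever it contains $s$ and $s'$. ∎

This argument sees only conflicts between two examples. An example can also exhaust its tolerance through many small overlaps. To capture this, we reweight the data.

A *reweighting* consists of bounded nonnegative Borel functions $\alpha(x,y)$, $\phi(x,y,t)$ and $\lambda(x,y)$ satisfying
$$\phi\le\lambda,\qquad \alpha+\mathrm E_t\phi\le1+\kappa\lambda. \tag{3}$$
Here $\alpha$ weights the clean example, $\phi$ weights its perturbations, and $\lambda$ caps $\phi$. The reweighted measure is
$$Q(A)=\mathrm E\big[\alpha\mathbf 1_A(x,y)+\phi\mathbf 1_A(t,y)\big].$$
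Our bound is
$$B_\kappa=\sup_{\alpha,\phi,\lambda}\big\{\beta(Q)-\kappa\,\mathrm E\lambda\big\}. \tag{4}$$

**Lemma 3.2.** $\mathcal E_\kappa\ge B_\kappa$.

*Proof.* For any classifier $h$ and any reweighting,
$$\beta(Q)-\kappa\mathrm E\lambda\le\mathrm E\Big[\alpha\mathbf 1_{h(x)\ne y}+\mathrm E_t[\phi\mathbf 1_{h(t)\ne y}]-\kappa\lambda\Big].$$
By (3), the integrand is at most $0$ at a $\kappa$-robust example and at most $1$ at any other. ∎

Intuitively, $\kappa\lambda$ pays for the mistakes that a robust example is allowed. The choices $(\alpha,\phi,\lambda)=(1,0,0)$ and $(0,\frac1{1-\kappa},\frac1{1-\kappa})$ give
$$B_\kappa\ge\max\Big\{\beta(D),\ \frac{\beta(D*v)-\kappa}{1-\kappa}\Big\}. \tag{5}$$

### 3.2 From the Reweighted Bayes Error to a Robust Classifier

Let $q$ be a soft classifier and $z(x,y)\in[0,1]$ a Borel function. Call $(q,z)$ *$\kappa$-feasible* if, at every example,
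$$\ell(x)\le z,\qquad \mathrm E_t(\ell(t)-z)_+\le\kappa(1-z). \tag{6}$$
The value $z$ measures how far we give up on the example. At $z=0$, (6) demands robustness, and at $z=1$ it demands nothing.

The function $g(a)=\mathrm E_t(\ell(t)-a)_+-\kappa(1-a)$ is continuous and convex, with $g(1)=0$. Thus
$$\{a\in[0,1]:g(a)\le0\}=[\zeta,1] \tag{7}$$
for some $\zeta=\zeta(x,y)$. This function is Borel, because $\{\zeta\le a\}=\{g(a)\le0\}$.

We use Fan's minimax theorem [11] in the following form. Let $X$ be compact and convex, and let $Y$ be convex. If $\Psi:X\times Y\to\mathbb R$ is continuous and convex on $X$ and concave on $Y$, then $\min_X\sup_Y\Psi=\sup_Y\min_X\Psi$.

**Lemma 3.3.** $B_\kappa=\min\{\mathrm Ez:(q,z)\text{ is }\kappa\text{-feasible}\}$.

*Proof.* Put
$$\psi=\alpha\ell(x)+\mathrm E_t[\phi\,\ell(t)]-\kappa\lambda,\qquad\Psi=\mathrm E\psi .$$
By (1), $B_\kappa=\sup_{\alpha,\phi,\lambda}\min_q\Psi$. For a feasible pair, the inequality $\ell\le z+(\ell-z)_+$ gives
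$$\psi\le z\alpha+z\,\mathrm E_t\phi+\lambda\kappa(1-z)-\kappa\lambda=z(\alpha+\mathrm E_t\phi-\kappa\lambda)\le z.$$
Hence $B_\kappa\le\mathrm Ez$.

For the reverse inequality, let $\nu$ be the sum of the laws of $x$ and $t$. Modulo $\nu$-null sets, soft classifiers form a convex weak\*-compact subset of $L^\infty(\nu)^K$. Reweightings form a convex set, and $\Psi$ is affine in each argument. It is weak\*-continuous in $q$, since every $Q(\cdot\times\{y\})$ has a bounded density with respect to $\nu$. The minimax theorem therefore gives a soft classifier $q$ with $\Psi\le B_\kappa$ for all reweightings.

For this $q$, set $z=\max\{\ell(x),\zeta\}$. The pair is feasible by (7). Fix $\delta\in(0,1)$ and choose weights as follows.

* Where $\zeta\le\ell(x)$, take $\alpha=1$ and $\phi=\lambda=0$. Then $\psi=z$.
* Elsewhere, let $a=(1-\delta)\zeta$ and $p=P_t(\ell(t)>a)$. Since $a<\zeta$, we have $\kappa(1-a)<\mathrm E_t(\ell-a)_+\le p(1-a)$, so $p>\kappa$. Take $\alpha=0$, $\lambda=1/(p-\kappa)$ and $\phi=\lambda\mathbf 1_{\ell(t)>a}$. Then (3) holds, and
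$$\psi=\lambda\big(\mathrm E_t(\ell-a)_++ap-\kappa\big)\ge\lambda a(p-\kappa)=(1-\delta)z.$$

To make the weights bounded, replace them by zero wherever $\lambda>\Lambda$. This gives $B_\kappa\ge(1-\delta)\mathrm E[z\mathbf 1_{\lambda\le\Lambda}]$. Let $\Lambda\to\infty$ and then $\delta\to0$. ∎

The next lemma turns a soft classifier into an ordinary one, in the spirit of [12].

**Lemma 3.4.** *Suppose a soft classifier satisfies $\ell(x)=0$ and $\mathrm E_t\ell(t)<\kappa$ on a Borel set $G$ of examples. Then $\mathcal E_\kappa\le1-D(G)$.*

*Proof.* Let $h_m(t)$ be the least $k$ with $\operatorname{frac}(mt_1)<q_0(t)+\dots+q_k(t)$, where $\operatorname{frac}$ is the fractional part. On $G$ we have $h_m(x)=y$.

For integrable $f\ge0$ and Borel $u:\mathbb R^n\to[0,1]$,
$$\int f(t)\,\mathbf 1_{\operatorname{frac}(mt_1)<u(t)}\,dt\longrightarrow\int fu .$$
For constant $u$, this holds when $f$ is the indicator of a box, and hence for all $f$ by density. It extends to simple $u$ by linearity, and to every $u$ by uniform approximation from above and below.

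Consequently, $P_t(h_m(t)\ne y)\to\mathrm E_t\ell(t)$ at every example. Each example in $G$ is $\kappa$-robust under $h_m$ for all large $m$, and Fatou's lemma finishes the proof. ∎

We can now state the main result. Write
$$C^*=\frac{(1-\kappa)\kappa'}{\kappa'-\kappa}.$$

**Theorem 3.5.** *For every distribution $D$, density $v$, admissible set $\mathbb V$ and classifier $h$,*
$$\Upsilon^+_{\rm prob}(D,h,\kappa)\ \le\ 1-\max\{B_\kappa,\ \mathcal E_{\rm rob}(\mathbb V)\}. \tag{8}$$
*Conversely,*
$$\sup_h\Upsilon^+_{\rm prob}(D,h,\kappa')\ \ge\ 1-C\,B_\kappa, \tag{9}$$
*where one may take*

1. *$C=1+\frac{\kappa'}{\kappa'-\kappa}$ for any number of classes;*
2. *$C=\frac{\kappa'}{\kappa'-\kappa}$ for two classes;*
3. *$C=C^*$ for two classes when the inputs lie in a Lebesgue-null set, as they do for a data set.*

*In particular, $B_\kappa\le\mathcal E_\kappa\le3B_{\kappa/2}$, and $3$ can be replaced by $2$ for two classes.*

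*Proof.* Inequality (8) is Lemmas 3.1 and 3.2.

For (9), take a feasible pair with $\mathrm Ez=B_\kappa$, and fix $\bar\kappa\in(\kappa,\kappa')$. In each case we construct a soft classifier $q'$, with loss $\ell'$, and a set $G$ on which $\ell'(x)=0$ and $\mathrm E_t\ell'\le\bar\kappa$. Lemma 3.4 gives $\mathcal E_{\kappa'}\le1-D(G)$, and the claim follows as $\bar\kappa\uparrow\kappa'$.

*Case 1.* Let $a=(\bar\kappa-\kappa)/(2\bar\kappa-\kappa)\in(0,1/2)$, and consider the numbers
$$\operatorname{clip}\frac{q_k-a}{1-2a},\qquad 0\le k<K.$$
Their sum is at most $1$. This is clear if at most one is positive, and otherwise the positive numerators sum to at most $1-2a$. Give any remaining mass to class $0$ to obtain $q'$. Then $\ell'\le(\ell-a)_+/(1-2a)$.

On $G=\{z\le a\}$, (6) and (7) give $\ell'(x)=0$ and
$$\mathrm E_t\ell'\le\frac{\kappa(1-a)}{1-2a}=\bar\kappa .$$
Markov's inequality gives $1-D(G)\le B_\kappa/a$, and $1/a=1+\bar\kappa/(\bar\kappa-\kappa)$.

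*Case 2.* Let $w=\kappa/\bar\kappa$. Draw $a_0$ uniformly from $[0,1-w]$, and put $a_1=1-w-a_0$, which has the same law. Set $q_1'=\operatorname{clip}((q_1-a_0)/w)$ and $q_0'=1-q_1'$. For either label $y$,
$$\ell'=\operatorname{clip}\frac{\ell-a_y}{w}.$$
Whenever $(1-\kappa)z\le a_y$, we have
$$\mathrm E_t\ell'\le\frac{\mathrm E_t(\ell-(1-\kappa)z)_+}{w}\le\frac{\mathrm E_t(\ell-z)_++\kappa z}{w}\le\frac\kappa w=\bar\kappa. \tag{10}$$
On $G=\{z\le a_y\}$, both (10) and $\ell'(x)=0$ hold. An example lies outside $G$ with probability at most $z/(1-w)$ over $a_0$. Hence some $a_0$ gives $1-D(G)\le B_\kappa/(1-w)$.

*Case 3.* Let $Z$ be a Borel null set carrying the inputs. Use the same $q'$, with
$$G=\{(x,y):x\in Z,\ (1-\kappa)z\le a_y\}.$$
Some $a_0$ gives $1-D(G)\le(1-\kappa)B_\kappa/(1-w)$. By (10) and $\bar\kappa<1/2$, no input appears in $G$ with both labels. We may therefore redefine $q'(x)$ to put mass one on $y$ for each $(x,y)\in G$. This changes $q'$ only on a null set, so (10) still holds. ∎

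With $\mathbb V=\mathbb V^{\downarrow\kappa}$, (8) is at least as strong as (2) on every distribution. By (9), the new term alone accounts for the irreducible error, up to constant factors in the error and the tolerance.

### 3.3 Computing the Bound

The program (6) has infinitely many variables, even for a data set. Polynomially many sampled perturbations nevertheless suffice, and their number does not depend on the dimension.

**Theorem 3.6.** *Let $D$ be a data set with $N$ examples, and let $0<\xi<1/2-\kappa$. Given oracles that sample from and evaluate $v$, one can form a linear program of size polynomial in $N$, $K$ and $1/\xi$ whose value $\widehat B$ satisfies*
$$\frac{B_{\kappa+\xi}}{1+\xi}\le\widehat B\le B_\kappa$$
*with probability at least $0.99$. Hence a $(\kappa,\kappa',F)$-estimate can be computed in randomised polynomial time for every fixed $F>C$, with $C$ as in Theorem 3.5.*

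The proof is in Appendix A.1. A bound computed on a sample also holds for the population, without estimating a posterior.

**Corollary 3.7.** *Let $\widehat D$ be the empirical distribution of $N$ independent examples from $D$. With probability at least $1-\eta$, every classifier satisfies*
$$\Upsilon^+_{\rm prob}(D,h,\kappa)\le1-B_\kappa(\widehat D)+\sqrt{\ln(1/\eta)/(2N)}.$$

*Proof.* Fix a pair $(q,z)$ that is optimal for $D$ in Lemma 3.3. Feasibility does not depend on the distribution, so $B_\kappa(\widehat D)$ is at most the sample mean of $z$. Apply Hoeffding's inequality and Lemma 3.2. ∎

### 3.4 Optimality of the Bound

We now show that the factor $C^*$ cannot be improved. We consider binary data sets in two settings, each with a threshold $F^*$.

* **General vicinity.** The density $v$ is even and quasiconcave. It is given with the instance and can be sampled and evaluated in polynomial time. Put $F^*=C^*$.
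* **$L^\infty$-vicinity.** Assume $\kappa'\le1/4$, and put $F^*=c(\kappa')\,\kappa'/(\kappa'-\kappa)$. The function $c$, defined in (14), satisfies $c>1/14$ and $c(\kappa')\to1$ as $\kappa'\to0$.

In a $k$-uniform hypergraph, a *$\gamma$-cover* is a set containing at least $\gamma k$ vertices of every edge. Let $\tau$ be the smallest fraction of the vertices that meets every edge.

**Lemma 3.8.** *In either setting, fix $k\ge1$, $\xi\in(0,1)$ and $\gamma\in(1/F^*,1)$. From a $k$-uniform hypergraph on $N$ vertices, one can construct in polynomial time an instance and a number $\omega>0$ such that*
$$\mathcal E_\kappa\le\omega|S|/N\ \text{ for every $\gamma$-cover }S,\qquad \mathcal E_{\kappa'}\ge(1-\xi)\,\omega\tau .$$

The proofs are in Appendices A.2 and A.3. We combine the lemma with two known results, each valid for every small fixed $\xi>0$.

* Dinur, Guruswami, Khot and Regev [18]: for $k\ge3$, it is NP-hard to distinguish $\tau\le\frac1{k-1}+\xi$ from $\tau\ge1-\xi$.
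* Bansal and Khot [17]: for $k\ge2$, it is UG-hard to distinguish $\tau\ge1-\xi$ from the following case. There are disjoint sets $V_1,\dots,V_k$, each of size at least $(1-\xi)N/k$, and every edge has at most one vertex in each.

Here *UG-hard* means NP-hard under the Unique Games Conjecture. A proof of that conjecture was announced in a recent preprint [19]. We keep the term to mark where the conjecture is used.

**Theorem 3.9.**

1. *For every $F<C^*$, some binary data set and even quasiconcave $v$ satisfy $\mathcal E_{\kappa'}>FB_\kappa$.*
2. *In either setting, computing a $(\kappa,\kappa',F)$-estimate is UG-hard for $1\le F<F^*$, and NP-hard for $1\le F<F^*-2$.*
3. *For the $L^\infty$-vicinity and any fixed $\kappa\in(0,1/4)$, approximating $\mathcal E_\kappa$ within any constant factor is NP-hard.*

*Proof.* Part 1 is proved at the end of Appendix A.2.

For part 2, choose a rational $\gamma=j/k\in(1/F^*,1/F)$, and apply Lemma 3.8 to the hypergraphs of [17]. Let $b$ be an estimate. If the sets $V_i$ exist, the complement of $V_{j+1}\cup\dots\cup V_k$ is a $\gamma$-cover of size at most $(\gamma+\xi)N$. Then $b\le\omega(\gamma+\xi)$. If instead $\tau\ge1-\xi$, then $b\ge\omega(1-\xi)^2/F$. These ranges are disjoint for small $\xi$.

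If $F<F^*-2$, take $k=\lceil F^*\rceil-1$ and $\gamma=1/k$. Then $\gamma>1/F^*$ and $k-1>F$, so $k\ge3$. The same argument applies to the hypergraphs of [18], with $\frac1{k-1}+\xi$ in place of $\gamma+\xi$.

For part 3, a number with $b\le\mathcal E_\kappa\le Fb$ is a $(\kappa,\kappa',F)$-estimate for every $\kappa'>\kappa$. As $\kappa'\downarrow\kappa$, we have $F^*\to\infty$. ∎

In summary, $C^*$ is the exact approximation threshold for binary data sets over the class of vicinities used in [1], assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For the $L^\infty$-vicinity, $F^*/C^*\to1$ as $\kappa'\to0$, uniformly in $\kappa<\kappa'$.

## 4 Examples

We compare the bounds by exact calculation, using the $L^\infty$-vicinity.

**How large can the improvement be?** Let $x=2\epsilon(1-2\kappa)u$, with $u$ uniform on $\{0,1\}^n$. Each coordinate of $t$ reveals the corresponding bit with probability $1-2\kappa$ and otherwise carries no information about it.

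First, give each point its own class. Then $1-\beta(D*v)=(1-\kappa)^n$, and (5) yields
$$\Upsilon^+_{\rm prob}(D,h,\kappa)\le(1-\kappa)^{n-1}.$$
Next, label each point by the parity of $u$. One hidden bit hides the label, so $\beta(D*v)=\frac12(1-(1-2\kappa)^n)$. For $\kappa=0.1$ and $n=20$, (5) bounds the accuracy by $56.2\%$. A constant classifier achieves $50\%$. In both cases, (2) gives $100\%$, as we now show.

**Could a better deterministic vicinity do the same?** No. Suppose $\mathcal E_\kappa\ge\mathcal E_{\rm rob}(\mathbb V)$ holds for all distributions. Any two points $x,x'$ above have overlap at most $2\kappa$. On these two points alone, splitting the overlap evenly gives zero error, whatever their labels. Hence $x+\mathbb V$ and $x'+\mathbb V$ are disjoint. This holds for all pairs, so $\mathcal E_{\rm rob}(\mathbb V)=0$ on the full distribution.

**Is the deterministic term in (8) still useful?** Yes. Take two equally likely points with different labels and overlap $m>2\kappa$. Then $\mathcal E_\kappa=\mathcal E_{\rm rob}(\mathbb V_\kappa)=1/2$. Using $q=(\frac12,\frac12)$ on the overlap, except at the two data points, gives $B_\kappa\le\frac{m-2\kappa}{2(m-\kappa)}$. The deterministic term thus captures a jump in $\mathcal E_\kappa$ that $B_\kappa$ smooths out.

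## 5 Related Work

The closest work is [1], which builds on a Bayes error analysis of deterministic robustness [2]. The optimal deterministic robust error has been studied through optimal transport, for two classes [5, 6] and for many [7]. Formally setting $\kappa=0$ in (4) leaves an adversary that moves mass within the vicinity, as in those works.

Robey et al. [3] formulated probabilistically robust learning and trained with a conditional value-at-risk surrogate. Bungert et al. [4] studied the existence of minimisers, soft classifiers and limits in the tolerance. Lemma 3.1 is the overlap argument familiar from randomised smoothing [8, 9, 10], and we do not claim it as new.

Our proofs also draw on combinatorial optimisation. The factor $1-z$ in (6) is the standard convexification of a disjunction [13]. Trading constraint violation against cost goes back to Lin and Vitter [14], and appears for chance constraints in [15]. The nearest technical precedent is the work of Chandrasekaran, Chekuri and Kulkarni [16] on deleting vertices to reduce graph density. Case 1 of Theorem 3.5 parallels their threshold rounding, and their hardness proof also encodes covering constraints by items too costly to delete. The contributions here are the formula (4), its converse for arbitrary distributions, the sharp binary factor, and the matching constructions from translates of one vicinity.

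## 6 Conclusion

A reweighted Bayes error determines the irreducible error of probabilistic robustness up to constant factors in the error and the tolerance. It strengthens the bound of Zhang and Sun, and it detects error that no deterministic vicinity can detect. On binary data sets, its guarantee is the best attainable in polynomial time under the stated complexity assumptions.

**Limitation.** We prove sharpness only for the factor in case 3 of Theorem 3.5. The converse ranges over all Borel classifiers and does not promise a small network. Corollary 3.7 is one-sided: in high dimensions, a sample may reveal little of the population's error.

## Appendix A Complete Proofs and Derivations

### A.1 Proof of Theorem 3.6

Let the examples be $(x_i,y_i)$. Let $P$ have density $\bar v=\frac1N\sum_iv(\cdot-x_i)$, and put $r_i=v(\cdot-x_i)/\bar v$. Then $\sum_ir_i=N$ almost surely under $P$. Let $\widehat P$ be the empirical measure of $m$ independent draws from $P$. For $R\in\{P,\widehat P\}$ and $z\in[0,1]^N$, define
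$$S_R(z)=\inf_q\max_i\Big\{\int r_i\,(1-q_{y_i}-z_i)_+\,dR-\kappa(1-z_i)\Big\}.$$
Write the maximum as one over probability vectors $\pi$, apply the minimax theorem, and minimise pointwise. This gives
$$S_R(z)=\max_\pi\Big\{\int H_{\pi,z}\,dR-\kappa\sum_i\pi_i(1-z_i)\Big\},$$
$$H_{\pi,z}(t)=\min_{u}\sum_i\pi_ir_i(t)(1-u_{y_i}-z_i)_+,$$
where $u$ ranges over probability vectors on the labels. Measurable near-minimisers can be chosen from a finite net.

The function $H_{\pi,z}$ takes values in $[0,N]$ and is $2N$-Lipschitz in $(\pi,z)$ for the maximum norm. Put $\delta=\xi^2/(3(1+\xi))$. Apply Hoeffding's inequality on a net of $(O(N/\delta))^{2N}$ parameter values. For $m=O(N^3\delta^{-2}\log(N/\delta))$, we obtain $\sup_z|S_P-S_{\widehat P}|\le\delta/2$ with probability at least $0.99$. Round the sampled $r_i$ to precision $\delta/2$. The difference is then at most $\delta$.

Now minimise $\mathrm E_Dz$ subject to $S_{\widehat P}(z)\le\delta$ and $1-q_{y_i}(x_i)\le z_i$. This is a linear program in $z$, the values of $q$ at the samples and data points, and variables for the positive parts. The data points form a $P$-null set, so $q$ can be chosen there independently of its other values.

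Every $\kappa$-feasible $z$ has $S_P(z)\le0$. Hence $\widehat B\le B_\kappa$.

Conversely, an optimal $z$ of the program has $S_P(z)\le2\delta$. Some $q$ therefore satisfies the first constraint in (6) and violates the second by at most $3\delta$. If $z_i\le1/(1+\xi)$, then $3\delta\le\xi(1-z_i)$, so the constraint holds at tolerance $\kappa+\xi$. Raise every other $z_i$ to $1$. This multiplies the cost by at most $1+\xi$, so $B_{\kappa+\xi}\le(1+\xi)\widehat B$.

The last claim follows from Theorem 3.5 at tolerances $\kappa+\xi$ and $\kappa'$, with $\xi$ small. ∎

### A.2 Proof of Lemma 3.8 for General Vicinities

**Parameters.** The condition $\gamma>1/C^*$ is equivalent to $(1-\gamma)(1-\kappa)\frac{\kappa'}{1-\kappa'}<\kappa$. We can therefore choose a rational $\sigma\in(0,1)$ and a small $\delta>0$ such that, with $\kappa_0=\kappa-2\delta>0$,
$$\sigma(1-\kappa')-\delta>\kappa',\qquad \sigma(1-\gamma)(1-\kappa_0)+\delta<\kappa. \tag{11}$$
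Write $\sigma=kr/M$ with positive integers $r,M$. Number the vertices $1,\dots,N$. Let $L=\lceil MN/\delta\rceil$, and choose $d=O(L\log(1/\delta))$ with $(1-\frac1{4L})^{d+1}+(\frac23)^d\le\delta$.

**The vicinity.** We build a density that, in effect, reveals one random coordinate of the input. For $j=1,\dots,M$, let
$$\Omega_j=\Big\{(s,s')\in[-L,L]^M\times\mathbb R^d:\ \|s'\|_\infty\le2^j\Big(1-\frac{|s_j|}{2L}\Big)\Big\}.$$
These sets are symmetric and convex. They are nested, because the factor in parentheses lies in $[1/2,1]$. Let $U_j$ be the uniform law on $\Omega_j$, and let $v$ be the density of $\frac1M\sum_jU_j$. Its nonempty superlevel sets at positive levels are the $\Omega_j$, so it is even and quasiconcave. It can be sampled and evaluated in polynomial time.

All inputs will lie in $\{0,\dots,N\}^M\times\{0\}$. We need two facts about such inputs.

(i) *If $x_j=x_j'$, then $x+U_j$ and $x'+U_j$ are within total variation distance $\delta$.* Under $U_j$, the coordinates $s_i$ with $i\ne j$ are uniform on $[-L,L]$, and are independent of one another and of $(s_j,s')$. The distance is thus at most $MN/(2L)$.

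(ii) *There is a decoder, independent of $j$ and $x$, that recovers $x_j$ from a draw of $x+U_j$ with probability at least $1-\delta$.* The decoder finds the index $j\le M$ for which the last $d$ coordinates have maximum norm in $(2^{j-1},2^j]$, and rounds coordinate $j$. It outputs $0$ if there is no such index. The density of $|s_j|$ on $[0,L]$ is proportional to $(1-|s_j|/2L)^d$, so $P(|s_j|\ge\frac12)\le(1-\frac1{4L})^{d+1}$. Given $|s_j|<\frac12$, the vector $s'$ is uniform on a cube of radius at least $\frac34 2^j$. It then has norm at most $2^{j-1}$ with probability at most $(2/3)^d$.

**The data.** Each vertex $w$ gives a class-$0$ point $x^w=(w,\dots,w;0)$ of mass $\omega/N$. For each edge, form a string of length $M$ containing each of its vertices $r$ times and zeros elsewhere. Its $M$ cyclic shifts, padded with $d$ zeros, are class-$1$ points called *guards*. Each guard has mass $\omega$, and $\omega$ is chosen to make the total mass one. No guard equals a vertex point, since $kr<M$.

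**Lower bound on $\mathcal E_{\kappa'}$.** Fix $h$. If some guard is not $\kappa'$-robust, the error is at least $\omega$. Assume that all guards are $\kappa'$-robust, and suppose the same holds for all vertex points of an edge $e$.

Let $u_{w,j}$ be the probability that $h=1$ under $x^w+U_j$. Then $\frac1M\sum_ju_{w,j}\le\kappa'$ for $w\in e$. For each $j$ and each $w\in e$, exactly $r$ guards of $e$ have $w$ in coordinate $j$. By (i), these guards have average perturbed error at least
$$\frac r{M^2}\sum_{w\in e}\sum_j(1-u_{w,j})-\delta\ge\sigma(1-\kappa')-\delta>\kappa',$$
a contradiction. The vertices whose points are not $\kappa'$-robust therefore meet every edge, and $\mathcal E_{\kappa'}\ge\omega\tau$.

**Upper bound on $\mathcal E_\kappa$.** Let numbers $z_w\in[0,1]$ satisfy $\sum_{w\in e}z_w\ge\gamma k$ on every edge. Set $q_1(t)=z_w+\kappa_0(1-z_w)$ if the decoder returns a vertex $w$, and $q_1(t)=1$ otherwise. At the finitely many data points, let $q$ give the true label. By (ii) and (11),
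$$\begin{aligned}
\mathrm E_t(\ell-z_w)_+&\le(\kappa-\delta)(1-z_w)&&\text{at }x^w,\\
\mathrm E_t\ell&\le\sigma(1-\gamma)(1-\kappa_0)+\delta<\kappa&&\text{at each guard.}
\end{aligned} \tag{12}$$
Take $z_w=\mathbf 1_{w\in S}$. Lemma 3.4 gives $\mathcal E_\kappa\le\omega|S|/N$. ∎

**Proof of Theorem 3.9, part 1.** Apply the construction with $k=N=1$ and one edge. Then $\mathcal E_{\kappa'}\ge\omega$. Take $z=\gamma$ at the vertex point, $z=0$ at the guards, and $z=1$ off the support. This is feasible by (12), so $B_\kappa\le\gamma\omega$. Let $\gamma\downarrow1/C^*$. ∎

### A.3 Proof of Lemma 3.8 for the $L^\infty$-Vicinity

**The function $c$.** Let $p_*=\frac12e^{-1/2}>0.303$. Define $\mu>0$ by
$$e^{-\mu}\big(1+2\mu(p_*-\kappa')\big)=\kappa'. \tag{13}$$
The left side decreases strictly from $1$ to $0$, so $\mu$ exists and is unique. Moreover, $\mu>\ln(1/\kappa')\ge\ln4$. With $\eta=2\mu(p_*-\kappa')$, put
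$$c(\kappa')=\frac{\eta}{(1+\eta)(1+2\mu e^{-\mu})}. \tag{14}$$
Since $\eta>0.146$ and $2\mu e^{-\mu}<0.7$, we have $c>1/14$. As $\kappa'\to0$, we have $\mu\to\infty$ and $c\to1$.

**Parameters.** For integers $M\ge2$ and $r\ge1$, set
$$J=kr,\quad s=\frac1{2M},\quad p=Ms(1-s)^{M-1},\quad\theta=(1-s)^J,\quad A=\frac JM(1-s)^{J-1}.$$
We claim that $M$ and $r$ can be chosen so that
$$\kappa<p,\qquad\theta<A(1-s)^M,\qquad\theta+A(p-\kappa')>\kappa',\qquad\theta+(1-\gamma)A(p-\kappa)<\kappa. \tag{15}$$
As $M\to\infty$ with $J/M\to2\mu$, the triple $(p,\theta,A)$ tends to $(p_*,e^{-\mu},2\mu e^{-\mu})$. In this limit the first two inequalities are strict, since $2\mu e^{-1/2}>1$. The third is an equality by (13). Given that equality, the fourth is equivalent to
$$\gamma A(p-\kappa)>(1+A)(\kappa'-\kappa).$$
This holds in the limit, because $A(p-\kappa')/(1+A)=c(\kappa')\kappa'$ and $\gamma>1/F^*$. Decreasing $\mu$ slightly makes all four inequalities strict. Taking $M$ large proves the claim.

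**The data.** Rescale so that $\epsilon=1/2$. Record each perturbed input after adding $(\frac12,\dots,\frac12)$, so the vicinity of $x$ becomes $x+I$, where $I=[0,1]^n$.

Replace each vertex by $T$ *clones*, where $T$ is a large constant chosen below. Give each clone $w$ its own block of $M$ coordinates, so $n=NTM$. Its class-$0$ point $x^w$ equals $s$ on that block and $0$ elsewhere, and has mass $\omega/(NT)$.

To form a guard of an edge, choose $r$ distinct clones of each of its vertices, and one coordinate in each chosen block. The guard equals $s$ at these $J$ coordinates and $0$ elsewhere. Include all such guards, each with class $1$ and mass $\omega$, and normalise $\omega$. There are at most $(TM)^J$ guards per edge.

Let $R_w$ be the part of $x^w+I$ where exactly one coordinate exceeds $1$. It has volume $p$. The sets $(x^w+I)\setminus I$ are pairwise disjoint.

A guard's vicinity meets $I$ in volume $\theta$. It meets $(x^w+I)\setminus I$ only if the guard uses clone $w$. In that case, the intersection lies in $R_w$ and has volume
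$$s(1-s)^{M-1}(1-s)^{J-1}=Ap/J.$$

**Upper bound on $\mathcal E_\kappa$.** Let $S$ be a $\gamma$-cover, and take $\kappa_0<\kappa$ close to $\kappa$. Set $q_1=0$ on $I$. For every clone $w$ of a vertex outside $S$, set $q_1=\kappa_0/p$ on $R_w$ and $q_1=0$ on the rest of $x^w+I$. Set $q_1=1$ elsewhere.

Each of these clones has perturbed error $\kappa_0$. By (15), each guard has perturbed error at most $\theta+(1-\gamma)A(p-\kappa_0)<\kappa$. Assign the true labels at the finitely many clean inputs. Lemma 3.4 gives $\mathcal E_\kappa\le\omega|S|/N$.

**Lower bound on $\mathcal E_{\kappa'}$.** As before, fix $h$ and assume that all guards are $\kappa'$-robust. Call a vertex *kept* if at least $\xi T$ of its clones are $\kappa'$-robust. It suffices to show that no edge consists of kept vertices. The other vertices then meet every edge, and the error is at least $(1-\xi)\omega\tau$.

Suppose such an edge exists. From each of its vertices, take $r$ disjoint groups of $T'=\lfloor\xi T/r\rfloor$ robust clones. This gives $J$ groups. Let $a$ be the volume of $I\cap\{h=1\}$. Let $b$ be the average volume of $R_w\cap\{h=1\}$ over the $JT'$ selected clones. Below, $o(1)$ refers to $T\to\infty$, uniformly in $h$ and the hypergraph.

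First, perturb a uniformly chosen selected clone. Its density at $t\in I$ is the fraction of selected clones with $t\in x^w+I$. For uniform $t\in I$, this is a mean of $JT'$ independent Bernoulli variables with parameter $(1-s)^M$. It is therefore within $T'^{-1/2}$ of that parameter in $L^1(I)$. Since the selected clones are robust,
$$(1-s)^Ma+b\le\kappa'+o(1). \tag{16}$$

Second, choose one of the $T'M$ coordinates in each group, uniformly and independently, and perturb the resulting guard. Let $f_i(t)$ be the fraction of coordinates in group $i$ at which $t$ is at least $s$. The perturbed guard has density
$$\prod_{i}f_i\ \text{ on }I,\qquad\frac1{T'M}\prod_{i'\ne i}f_{i'}\ \text{ on }R_w\text{ for }w\text{ in group }i.$$
Under the uniform law on the relevant set, each factor $f_i$ or $f_{i'}$ that appears is a mean of $T'M$ independent Bernoulli variables with parameter $1-s$. Replacing these factors by $1-s$ changes the density, over all these sets together, by at most $(J+J^2)T'^{-1/2}$ in $L^1$.

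The guard's average perturbed error is thus at least
$$\begin{aligned}
\theta(1-a)+A(p-b)-o(1)&\ge\theta+Ap-A\big((1-s)^Ma+b\big)-o(1)\\
&\ge\theta+A(p-\kappa')-o(1),
\end{aligned}$$
by (15) and (16). For a sufficiently large constant $T$, this exceeds $\kappa'$, contradicting the robustness of the guards. ∎
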